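# The Bias of Variational and Mean-Field-Like Estimates of the Spatial Parameter in Hidden Potts Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden Potts models are often fitted by EM algorithms with a mean-field E-step. Convergence theorems identify the limit set of variational EM (VEM) and of its Monte Carlo version, but do not locate this set relative to the true spatial parameter $\beta$. We determine the direction of the error in three regimes. First, on any graph of maximal degree $\Delta$ and for any data, mean field undercounts the neighboring pairs with equal labels when $0<\beta\Delta\le0.9$. On this range, with fixed noise parameters, the variational estimate never exceeds the maximum likelihood estimate. The best constant in the counting inequality tends to 1 as $\Delta\to\infty$. Second, on large periodic lattices with small Gaussian noise, VEM underestimates $\beta$, for any number of classes and almost every $\beta>0$. The leading term of the bias is an explicit multiple of the squared pixel error rate. For two classes on the square lattice, up to and including the critical point, the Mean Field algorithm errs in the opposite direction, by an amount of the order of the error rate itself. Third, for arbitrary known noise densities and parameters restricted to $\beta\Delta\le b<2$, VEM shrinks $\beta$ by an explicit factor in the limit of weak interaction or of high dimension.**

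***Index Terms*—Asymptotic bias, correlation inequalities, hidden Markov random fields, mean-field approximation, Potts model, variational expectation maximization (VEM).**

## I. Introduction

UNSUPERVISED segmentation with a hidden Markov random field requires an estimate of the spatial parameter $\beta$, which sets the amount of smoothing. Exact EM is out of reach, because neither the law of the labels given the image nor the partition function can be computed. The *Mean Field* algorithm [2], [3] approximates both by factorized distributions. The Monte Carlo VEM (MCVEM) algorithm of Forbes and Fort [1] factorizes the first and simulates the second, and they give conditions under which it has the same limit set as VEM. Their experiments show a regular pattern: MCVEM returns values of $\beta$ below the truth, and *Mean Field* returns values above it. We ask whether an inequality lies behind this pattern. Must a factorized E-step make an image look less spatially coherent than it is, and if so, by how much?

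The answer is not evident, since factorization has two competing effects. It discards the covariance of neighboring labels, which lowers the expected number of agreeing pairs. It also makes the marginals overconfident, which raises this number inside homogeneous regions. We show that either effect can prevail.

Consistency of exact maximum likelihood for partially observed Gibbs fields is studied in [4]. For variational estimates, the closest results concern other models. Positive results for Markovian models with missing values appear in [5]. Inconsistency is proved for linear state space models in [6], and [7] explains how estimates in time series are drawn toward parameters at which the variational bound is tight. A general theory for independent observations is given in [8], and failures of mean field in topic and block models are established in [9], [10]. For Ising and Potts models, [11] and [12] bound the error in the free energy, whereas the bias of an estimate depends on the *derivative* of this error. The expansion of [13], and the recent tangent-space expansion of [14], describe the leading term of the error when the posterior is nearly factorized. They do not give a range of $\beta$ on which its derivative has a fixed sign for all data. To our knowledge, neither the sign nor the size of the bias has been established for hidden Potts fields.

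After defining the limit sets (Section II), we give a correlation inequality that holds for every image and has an asymptotically sharp range (Section III). We then compute the bias on large lattices (Section IV) and relate it to the experiments of [1] (Section V). Precise statements are collected in Appendix I and proved in Appendices II–IV.

## II. Hidden Potts Models and Limit Sets

Consider a graph with $N$ sites, at least one edge, and maximal degree $\Delta$. The labels $Z_i$ take values in the canonical basis $\{e_1,\dots,e_K\}$ of $\mathbb R^K$, with $K\ge2$. For a family $x=(x_i)$ of vectors, put

$$n_i(x)=\sum_{j\sim i}x_j,\qquad U(x)=\sum_{\text{edges }\{i,j\}}x_i\cdot x_j .$$

The Potts distribution is $p_Z(z;\beta)=e^{\beta U(z)}/W(\beta)$, and $\beta$ is sought in $\mathcal B=[0,\bar\beta]$. Given $Z$, the observations $Y_i$ are independent, with positive density $f_k$ when $Z_i=e_k$. Write $\ell_i(k)=\ln f_k(Y_i)$. The densities are known unless stated otherwise.

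For a factorized distribution $q=(q_i)$, the variational objective is

$$F(q,\beta)=\sum_iq_i\cdot(\ell_i-\ln q_i)+\beta U(q)-\ln W(\beta).\tag{1}$$

Let $T(v)$ be the probability vector proportional to $(e^{v(k)})_k$. Maximizers of $F(\cdot,\beta)$ satisfy

$$q_i=T(\ell_i+\beta n_i(q))\quad\text{for all }i.\tag{2}$$

The limit set associated with VEM and MCVEM in [1] is, for fixed densities,

$$\mathcal L=\{(q,\hat\beta):\ q\in\operatorname{argmax}F(\cdot,\hat\beta),\ \hat\beta\in\operatorname{argmax}_{\mathcal B}F(q,\cdot)\}.$$

The fixed points of *Mean Field* form a second set $\mathcal M$. For these, $q$ solves (2) at $\hat\beta$, and $\hat\beta$ maximizes $\beta\mapsto\sum_iq_i\cdot\ln T(\beta n_i(q))$ on $\mathcal B$. This function is concave, with derivative

$$\Psi(\beta,q)=\sum_i\big(q_i-T(\beta n_i(q))\big)\cdot n_i(q).\tag{3}$$

Both sets are nonempty, by compactness and by Kakutani's theorem, respectively.

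## III. A Comparison Valid for Every Image

Let $\langle\cdot\rangle$ denote the exact posterior expectation at $\beta$, let $p_Y$ be the likelihood, and let $q$ solve (2). The number of agreeing pairs missed by the E-step is

$$D=\langle U(Z)\rangle-U(q)=\partial_\beta\ln p_Y(Y;\beta)-\partial_\beta F(q,\beta).\tag{4}$$

Theorem 1 states that $D>0$ whenever $0<\beta\Delta\le0.9$, whatever the graph, the number of classes and the data. The image need not come from the model. For large $\Delta$, the constant $0.9$ can be replaced by any number below 1, whereas the inequality can fail as soon as $\beta(\Delta-1)\ge1$. Overconfidence can therefore prevail well inside the range $\beta\Delta<2$ in which (2) is a contraction.

The proof replaces each label by its conditional expectation, a device used for instance in [15]. The additional step is an auxiliary family of probability vectors that cancels all first-order errors in the marginals. What remains is a sum of variances with controlled weights.

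## IV. Bias on Large Lattices

From now on, the labels are drawn with a true parameter $\beta_*$ on a periodic lattice of dimension $d$. Let $\phi(\beta)=\lim N^{-1}\ln W(\beta)$.

### A. Small Gaussian Noise

Let the classes have means $\mu_1<\dots<\mu_K$ and common variance $\sigma^2$. Let $\delta$ be the smallest gap between the means, and set

$$\varepsilon=\frac{2\sigma}{\delta\sqrt{2\pi}}\,e^{-\delta^2/(8\sigma^2)}.$$

For two classes, $\varepsilon$ is asymptotic to the error rate of pixelwise classification. Theorem 2 gives, as $N\to\infty$ and then $\sigma\to0$,

$$\hat\beta_{\rm VEM}=\beta_*-\frac{\Lambda(Z)+o(1)}{\phi''(\beta_*)}\,\varepsilon^2,\tag{5}$$

where $\Lambda(Z)$ is explicit and lies between two positive constants. This holds wherever $\phi''(\beta_*)$ exists, including in the ordered phase.

The threshold of Section III thus disappears on average. The leading error comes from adjacent pairs of ambiguous pixels. Under Gaussian noise, the surrounding labels only translate the log-likelihood ratios of such a pair, and their contribution to the error cancels by symmetry.

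*Mean Field* is already affected by isolated ambiguous pixels, because (3) is nonlinear in each $q_i$. For $K=d=2$ and $0<\beta_*\le\beta_c=\ln(1+\sqrt2)$, Theorem 3 shows that its bias is positive and of exact order $\varepsilon$.

### B. Arbitrary Noise

Define the positive semidefinite matrices

$$Q=K\operatorname{Cov}(T(\ell_i)),\qquad R=I-K^{-1}\mathbf 1\mathbf 1^{\top}-Q.\tag{6}$$

They measure the parts of the label variance that one pixel does and does not explain. When $\bar\beta\Delta\le b<2$, Theorem 4 gives, uniformly in the dimension and in the noise,

$$\hat\beta_{\rm VEM}=\kappa\beta_*+O(\bar\beta^{3/2}),\qquad \kappa=\frac{\operatorname{tr}Q^2}{\operatorname{tr}Q^2+\operatorname{tr}R^2}<1.\tag{7}$$

If $\bar\beta\Delta$ and $\beta_*\Delta$ are fixed and $d\to\infty$, the ratio $\hat\beta_{\rm VEM}/\beta_*$ therefore tends to $\kappa$. This is the regime in which mean field gives the exact free energy per site [11], [12].

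The corresponding factor for interior fixed points of *Mean Field* is $\operatorname{tr}Q^2/(\operatorname{tr}Q^2-\operatorname{tr}QR)$. It exceeds 1 when its denominator is positive. For two classes, with $\rho=\operatorname{tr}Q$, the two factors are

$$\frac{\rho^2}{\rho^2+(1-\rho)^2}\qquad\text{and}\qquad\frac{\rho}{2\rho-1}.$$

## V. Discussion and Future Work

Table I of [1] reports, for two classes and $\beta_*=0.78$, the estimates $0.73$ for MCVEM and $0.94$ for *Mean Field*. Theorems 2 and 3 prove this ordering at small noise for every $0<\beta_*\le\beta_c$, and they show that the second error is of larger order than the first. This is a statistical reason to simulate the partition function: doing so reduces the bias from order $\varepsilon$ to $O(\varepsilon^2)$. Further simulation cannot remove the remaining bias, which is a property of $\mathcal L$.

Our noise thresholds are not numerical, so the theorems do not certify those particular experiments. Some restriction is also unavoidable. By Proposition 1, under heavy noise a dominant class drives the variational optimum toward arbitrarily large $\beta$. We leave open whether the global variational optimum underestimates every $0<\beta_*\le\beta_c$ at every Gaussian noise level.

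## Appendix I. Assumptions and Theorems

### A. Arbitrary Images

*Theorem 1:* Let $\beta>0$ and let $q$ solve (2).

i) If $\beta\Delta\le9/10$, then $D>0$ for all $(\ell_i)$.

ii) For each $b<1$ there is $\Delta_0(b,K)$ such that the same holds when $\Delta\ge\Delta_0$ and $\beta\Delta\le b$.

iii) If two adjacent sites have degree $\Delta$ and $\beta(\Delta-1)\ge1$, there are $(\ell_i)$ for which every solution of (2) has $D<0$.

*Corollary 1:* Let $\bar\beta$ satisfy the condition in i) or ii). Every maximizer of $\max_qF(q,\cdot)$ on $\mathcal B$ is at most every maximizer of $p_Y(Y;\cdot)$ on $\mathcal B$. The inequality is strict if either is interior.

### B. Model Assumptions

**A1:** The graph is $(\mathbb Z/n\mathbb Z)^d$, with $n\ge4$, and $Z$ has law $p_Z(\cdot;\beta_*)$ with $0<\beta_*<\bar\beta<\infty$.

**A2:** The noise is Gaussian, as in Section IV-A.

We write *w.h.p.* for "with probability tending to one as $n\to\infty$, all other quantities being fixed."

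The convex function $\phi$ is called twice differentiable at $\beta_*$ if its one-sided derivatives equal $\phi'(\beta_*)+\phi''(\beta_*)(\beta-\beta_*)+o(|\beta-\beta_*|)$. This holds almost everywhere. For $K=d=2$, $\phi$ is differentiable everywhere, and twice differentiable except at $\beta_c$ [18].

To define $\Lambda$, consider the law on $\{\pm1\}^2$ proportional to $e^{Jss'+hs+h's'}$. Let $(m,m')$ be the means of its optimal variational product approximation. They are unique for almost every $(h,h')$, being a subgradient of the optimal value, which is convex in $(h,h')$. Set

$$I(J)=\iint\sum_{s,s'}(ss'-mm')\,e^{Jss'+hs+h's'}\,dh\,dh'.$$

Let $\mathcal K=\{k:\mu_{k+1}-\mu_k=\delta\}$ and $c_{kl}=(e_{k+1}-e_k)\cdot(e_{l+1}-e_l)/4$. For an edge $a$, let $\pi_a$ be the conditional Potts law of its two labels given all the others. Let $g_a^{kl}$ be the geometric mean of the four values of $\pi_a$ on $\{e_k,e_{k+1}\}\times\{e_l,e_{l+1}\}$. Then

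$$\Lambda(Z)=\frac1N\sum_a\sum_{k,l\in\mathcal K}g_a^{kl}\,c_{kl}\,I(\beta_*c_{kl}).\tag{8}$$

### C. Bias Theorems

*Theorem 2:* Assume A1 and A2, and let $\phi$ be differentiable at $\beta_*$. Then $\Lambda(Z)$ lies between two positive constants independent of $n$ and $Z$. Moreover:

i) There is $C$ such that, for each small enough $\sigma$ and some $\eta(\sigma)>0$, w.h.p. all points of $\mathcal L$ satisfy $\beta_*-C\varepsilon^2\le\hat\beta\le\beta_*-\eta(\sigma)$.

ii) Suppose that $\phi$ is twice differentiable at $\beta_*$. For each $\eta>0$ and all small enough $\sigma$, w.h.p. all points of $\mathcal L$ satisfy

$$\big|\hat\beta-\beta_*+\varepsilon^2\Lambda(Z)/\phi''(\beta_*)\big|\le\eta\varepsilon^2.$$

iii) If VEM also estimates the class means and variances, i) and ii) hold for all its fixed points with $\max_k(|\hat\mu_k-\mu_k|+|\hat\sigma_k^2/\sigma^2-1|)\le\sigma^2$. For small $\sigma$, such fixed points exist w.h.p.

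*Theorem 3:* Assume A1 and A2, with $K=d=2$ and $\beta_*\le\beta_c$. There are $c,C>0$ such that, for all small enough $\sigma$, w.h.p. all points of $\mathcal M$ satisfy $\beta_*+c\varepsilon\le\hat\beta\le\beta_*+C\varepsilon$.

*Theorem 4:* Assume A1 and $\bar\beta\Delta\le b<2$. There is $C=C(K,b)$ such that, w.h.p.,

i) all points of $\mathcal L$ satisfy $|\hat\beta-\kappa\beta_*|\le C\bar\beta^{3/2}$;

ii) all points of $\mathcal M$ with $0<\hat\beta<\bar\beta$ satisfy $|(\operatorname{tr}Q^2-\operatorname{tr}QR)\hat\beta-\beta_*\operatorname{tr}Q^2|\le C\bar\beta^{3/2}$.

*Proposition 1:* Consider label images on $(\mathbb Z/n\mathbb Z)^d$ with two classes, one of which occupies at least $4/5$ of the sites. Assume A2 with means $\pm1$. For each $B>0$ and all large enough $\sigma$, w.h.p. $\sup_{q,\,\beta>B}F>\max_{q,\,0\le\beta\le B}F$.

## Appendix II. Proof of Theorem 1 and Corollary 1

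### A. Tools

Write $|u|$ for the $\ell^1$ norm and $\operatorname{osc}u=\max u-\min u\le|u|$. The derivative of $T$ at $v$ is $\Gamma(T(v))$, where $\Gamma(\pi)=\operatorname{diag}\pi-\pi\pi^\top$. We have

$$|T(v+u)-T(v)|\le\tfrac12\operatorname{osc}u,\qquad \Big|\ln\frac{T(v+u)(k)}{T(v)(k)}\Big|\le\operatorname{osc}u.\tag{9}$$

In particular, (2) has a unique solution when $\beta\Delta<2$.

We use two published estimates. Let $A$ be the adjacency matrix, and suppose that $\bar\beta\Delta\le b<2$. Consider a random field in which changing coordinate $j$ changes the conditional law of coordinate $i$ by at most $\bar\beta A_{ij}/2$ in total variation. Put $G=\sum_{r\ge0}(\bar\beta A/2)^r$, and let $\delta_kf$ be the oscillation of a bounded function $f$ in coordinate $k$. Then, by [16] and [17], respectively,

$$|\operatorname{Cov}(f,g)|\le\sum_{k,l}\delta_kf\,G_{kl}\,\delta_lg,\tag{10}$$

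$$\mathbb P(|f-\mathbb Ef|\ge r)\le2\exp\Big(-c(b)\,r^2\big/\sum_k(\delta_kf)^2\Big),\tag{11}$$

with $c(b)>0$. By (9), the hypothesis holds for the prior, the posterior and the joint field $(Z_i,Y_i)$, at any parameter in $[0,\bar\beta]$.

### B. A Variance Representation

Assume that $\beta\Delta\le1$. Put

$$x_i=Z_i-q_i,\qquad u_i=\beta n_i(x),\qquad q_i^t=T(\ell_i+\beta n_i(q)+tu_i).$$

Then $q_i^0=q_i$, and $p_i=q_i^1$ is the posterior law of $Z_i$ given the other labels.

Given probability vectors $r=(r_j)$, set $\lambda_j=\beta n_j(r)$, so that $\operatorname{osc}\lambda_j\le\beta\Delta\le1$. The vector $q_j+\Gamma(q_j)\lambda_j$ has coordinates $q_j(k)(1+\lambda_j(k)-q_j\cdot\lambda_j)$, and is thus again a probability vector. By Brouwer's theorem, we may choose $r$ such that

$$r_j=q_j+\Gamma(q_j)\lambda_j\quad\text{for all }j.$$

Then $\beta n_i(q)=\lambda_i-\beta\sum_{j\sim i}\Gamma(q_j)\lambda_j$. Substituting this in $U(Z)-U(q)=U(x)+\sum_ix_i\cdot n_i(q)$ gives

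$$\beta(U(Z)-U(q))=\sum_i\Big[\tfrac12x_i\cdot u_i+(x_i-\Gamma(q_i)u_i)\cdot\lambda_i\Big].$$

Since $u_i$ does not involve $Z_i$, we may replace $x_i$ by $p_i-q_i$ in the $i$th bracket when taking posterior expectations.

Fix $i$ and drop it from the notation. Let $V_t$ be the variance of $u$ under $q^t$, and let

$$M_t(f)=\sum_kq^t(k)\,(u(k)-q^t\cdot u)^2\,(f(k)-q^t\cdot f).$$

Differentiation in $t$ gives $(q^t\cdot u)'=V_t$ and $(q^t\cdot f)''=M_t(f)$. By Taylor's formula, the modified bracket is

$$\tfrac12\int_0^1V_t\,dt+\int_0^1(1-t)M_t(\lambda)\,dt=\int_0^1(1-t)\big[V_t+M_t(\lambda+tu/2)\big]dt.$$

The equality uses $V_t'=M_t(u)$ and $\int_0^1t(1-t)V_t'\,dt=\int_0^1(2t-1)V_t\,dt$. Since $|M_t(f)|\le V_t\operatorname{osc}f$, we obtain

$$\beta D\ge\sum_i\Big\langle\int_0^1(1-t)\,V_{i,t}\,\big[1-\operatorname{osc}(\lambda_i+tu_i/2)\big]dt\Big\rangle.\tag{12}$$

Note that $\langle V_{i,t}\rangle>0$ at every site that has a neighbor.

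### C. Proof of i)

We have $\lambda_i+tu_i/2=\beta\sum_{j\sim i}g_j$, where $g_j=r_j+t(Z_j-q_j)/2$ has coordinate sum 1. Let $y$ be the $q_j$-mass of the set on which $g_j<0$. The covariance under $q_j$ between $\lambda_j$ and the indicator of this set is at least $-0.9\,y(1-y)$. Hence the set has $r_j$-mass at least $y-0.9\,y(1-y)$, and the negative part of $g_j$ has mass at most

$$y/2-y+0.9\,y(1-y)=0.4y-0.9y^2\le2/45.$$

Thus $\operatorname{osc}g_j\le|g_j|\le49/45$, and $\operatorname{osc}(\lambda_i+tu_i/2)\le0.98$. Now (12) gives $D>0$. ∎

### D. Proof of ii)

Let $E_i=\{\operatorname{osc}u_i>1-b\}$. We always have $\operatorname{osc}u_i\le2$. The square bracket in (12) is therefore at least $(1-b)/2$ off $E_i$, and at least $-1$ on $E_i$. Also,

$$V_{i,t}=\sum_{k<l}q_i^t(k)q_i^t(l)(u_i(k)-u_i(l))^2$$

is within a factor $e^4$ of $V_{i,0}$. It suffices to show that $v=u_i(k)-u_i(l)$ satisfies

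$$\langle v^2\mathbb 1_{E_i}\rangle\le o(1)\langle v^2\rangle\tag{13}$$

as $\Delta\to\infty$, uniformly in the graph, the data, $\beta$, $i$, $k$ and $l$.

Write $v=\beta\sum_{j\sim i}v_j$ with $v_j=x_j(k)-x_j(l)$. Each $v_j$ is centered under $q_j$; let $s$ be the largest of their variances under these laws. By (9), $e^{-2}q_j\le p_j\le e^2q_j$. Conditioning on all labels but one gives $\langle v^2\rangle\ge e^{-2}\beta^2s$.

Next, $E_i$ is contained in the event $\{\operatorname{osc}(u_i-\beta x_j)>1-b-2\beta\}$, which does not involve $Z_j$. This event is in turn contained in $E_i'=\{\operatorname{osc}u_i>1-b-4\beta\}$. Hence

$$\langle v^2\mathbb 1_{E_i}\rangle\le\beta^2\Delta\sum_{j\sim i}\langle v_j^2\mathbb 1_{E_i}\rangle\le e^2\beta^2\Delta^2s\,\langle\mathbb 1_{E_i'}\rangle\le e^4\Delta^2\langle\mathbb 1_{E_i'}\rangle\langle v^2\rangle.$$

By (11), the coordinates of $u_i-\langle u_i\rangle$ have tails at most $2e^{-c\Delta r^2}$. Put $\alpha=\max_i|\langle x_i\rangle|$. By (9),

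$$\alpha\le\max_i\langle|p_i-q_i|\rangle\le\tfrac12\max_i\langle|u_i|\rangle\le\alpha/2+C\Delta^{-1/2}.$$

So $|\langle u_i\rangle|\le\alpha=O(\Delta^{-1/2})$, and $\langle\mathbb 1_{E_i'}\rangle$ is exponentially small in $\Delta$. This proves (13). ∎

### E. Proof of iii) and of the Corollary

Freeze all sites other than the two given ones at $e_1$, and allow only $e_1$ and $e_2$ at these two. If $\eta_1,\eta_2$ are the indicators of $e_2$ there, then $U=\text{const}-\Delta(\eta_1+\eta_2)+2\eta_1\eta_2$. Choose the data so that the posterior weights are $\tau^{\eta_1+\eta_2}e^{2\beta\eta_1\eta_2}$. Up to $O(\tau^3)$,

$$\langle\eta_1\rangle=\tau+(e^{2\beta}-2)\tau^2,\qquad\langle\eta_1\eta_2\rangle=e^{2\beta}\tau^2,\qquad q_1(2)=q_2(2)=\tau+(2\beta-1)\tau^2.$$

Therefore

$$D=2\tau^2\big[2\beta-(\Delta-1)(e^{2\beta}-1-2\beta)\big]+O(\tau^3).$$

This is negative for small $\tau$, because $e^{2\beta}-1-2\beta>2\beta^2$. The frozen model is a limit of models with finite $\ell_i$, and the limit points of their solutions of (2) solve the frozen equations. This proves iii).

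For the corollary, the maximizer $q$ is unique at each $\beta\in\mathcal B$. By the envelope theorem and (4), $\ln p_Y-\max_qF$ has derivative $D$, so it is strictly increasing. A variational maximizer to the right of a likelihood maximizer would then have a strictly larger likelihood, which is impossible. A common interior maximizer would force $D=0$. ∎

## Appendix III. Proofs of Theorems 2 and 3

Here $c$ and $C$ are positive constants independent of $n$ and $\sigma$. Bounds on lattice sums hold w.h.p., simultaneously for all fixed points, and $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$.

For a set $a$ of sites, let $\mathbb E_a$ be the conditional expectation given $(Z,Y)$ outside $a$. Let $a$ range over sets of bounded diameter, and let $f_a$ be bounded functions of $(Z,Y)$ near $a$. Then $\sum_a(f_a-\mathbb E_af_a)$ and $\sum_a(f_a-\mathbb E[f_a|Z])$ have variance at most $CN$, since distant terms are orthogonal. We call this the *averaging principle*. Its errors are negligible, since $n\to\infty$ first.

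### A. Ambiguous Pixels

Put $w_i=1-\max_kT(\ell_i)(k)$ and $\omega_i=1-Z_i\cdot T(\ell_i)\ge w_i$. For bounded $u$, we have $|Z_i-T(\ell_i+u)|\le C\omega_i$, and the first two derivatives of $u\mapsto T(\ell_i+u)$ are $O(w_i)$. Define

$$\nu(dy)=\varepsilon^{-1}\Big(\sum_kf_k(y)-\max_kf_k(y)\Big)dy=\varepsilon^{-1}w(y)\sum_kf_k(y)\,dy.$$

The mass of $\varepsilon\nu$ is the sum of the $K$ pixelwise error probabilities, so the mass of $\nu$ tends to $2|\mathcal K|$.

For $k\in\mathcal K$, introduce the *window* $y=(\mu_k+\mu_{k+1})/2+2\sigma^2h/\delta$. In this coordinate, the laws of the classes $k+1$ and $k$ are

$$\varepsilon\exp(\pm h-2\sigma^2h^2/\delta^2)\,dh.\tag{14}$$

The density of $\nu$ in each window thus tends, locally uniformly, to $e^{-|h|}$, which has mass 2. The windows therefore carry all the mass of $\nu$ in the limit.

Since $f_k(1-f_k/\sum_lf_l)\le\sum_lf_l-\max_lf_l$, we have $\mathbb E[\omega_i|Z]\le C\varepsilon$. The $\omega_i$ are independent given $Z$. Hence a lattice sum of products of $\omega$'s at $r$ distinct nearby sites is $O(N\varepsilon^r)$.

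Let $(q,\hat\beta)\in\mathcal L$ and $x=Z-q$. Then $|x_i|\le C\omega_i$, so $U(q)=U(Z)+O(N\varepsilon)$. Differentiability of $\phi$ at $\beta_*$ implies that $(\ln W)'(\beta_*)/N\to\phi'(\beta_*)$. By Chernoff's bound, it also implies that $U(Z)/N\to\phi'(\beta_*)$ in probability. Furthermore,

$$(\ln W)''=\operatorname{Var}U\ge cN\quad\text{on }\mathcal B.\tag{15}$$

To see this, condition on the labels outside an independent set of size $cN$. Each site of this set has all its neighbors equal with probability at least $c$, and then contributes at least $c$ to the conditional variance. It follows that

$$\rho:=|\hat\beta-\beta_*|=O(\varepsilon),\qquad U(q)=(\ln W)'(\hat\beta).$$

### B. The Contribution of One Edge

Let $p_i=T(\ell_i+\beta_*n_i(Z))$. For an edge $a=\{i,j\}$, let $q^a$ maximize $F(\cdot,\beta_*)$ among families equal to $Z$ outside $a$. We select it as a measurable function of $Y_i$, $Y_j$ and the labels surrounding $a$. Set

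$$\Phi_i=(Z_i-p_i)\cdot n_i(Z),\qquad\Phi_a=U(Z)-U(q^a).$$

Expanding $U$ and using $|p_i-q_i^a|\le Cw_i\omega_j$, we find

$$\begin{aligned}\Phi_a-\Phi_i-\Phi_j={}&(p_i-q_i^a)\cdot n_i(Z)+(p_j-q_j^a)\cdot n_j(Z)\\&-(Z_i-q_i^a)\cdot(Z_j-q_j^a)=O(\omega_i\omega_j).\end{aligned}\tag{16}$$

Given $Y$ and the labels outside $a$, both $\Phi_i$ and $\Phi_j$ are centered, and the mean of $\omega_i\omega_j$ is $O(w_iw_j)$. So the conditional mean of $\Phi_a$ is $O(w_iw_j)$. Consequently, $\varepsilon^{-2}\mathbb E_a\Phi_a$ is the integral of a uniformly bounded function against $\nu\otimes\nu$, and its limit can be computed window by window.

Fix windows $k,l\in\mathcal K$ and coordinates $(h,h')$. The relative log-likelihoods of all other classes tend to $-\infty$, which leaves a problem with two spins $s,s'$. For almost every $(h,h')$, this problem has a unique variational optimum. By compactness, all $o(1)$-approximate maximizers of the two-site objective converge to it.

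On the four remaining states, there are $\alpha,\alpha'$ depending on the surrounding labels such that

$$U=\text{const}+c_{kl}ss'+\alpha s+\alpha's',\qquad\pi_a=g_a^{kl}\,e^{\beta_*(c_{kl}ss'+\alpha s+\alpha's')}.$$

Use (14), translate $(h,h')$ by $\beta_*(\alpha,\alpha')$, and put $J=\beta_*c_{kl}$. The limiting contribution of the two windows is

$$g_a^{kl}\iint\sum_{s,s'}\big[c_{kl}(ss'-mm')+\alpha(s-m)+\alpha'(s'-m')\big]e^{Jss'+hs+h's'}\,dh\,dh'.$$

Each of the three parts, summed over $s,s'$, is absolutely integrable. Indeed, under the two-spin law,

$$\langle s\rangle-m=\langle\tanh(h+Js')-\tanh(h+Jm')\rangle=O(e^{-2|h|-2|h'|}).$$

The same bound holds for $\langle s'\rangle-m'$ and $\langle(s-m)(s'-m')\rangle$, hence for $\langle ss'\rangle-mm'$. The normalizing constant is $O(e^{|h|+|h'|})$.

The parts with $\alpha$ and $\alpha'$ are odd under $(h,h')\mapsto(-h,-h')$, so they vanish. Since there are finitely many surrounding configurations, we get, uniformly,

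$$\mathbb E_a\Phi_a=\varepsilon^2\sum_{k,l\in\mathcal K}g_a^{kl}c_{kl}I(\beta_*c_{kl})+o(\varepsilon^2).\tag{17}$$

By the mean-field equations, the two-spin law is its product approximation reweighted by $\exp(J(s-m)(s'-m'))$. For $J>0$, this factor exceeds 1 when $s=s'$ and is below 1 otherwise. Thus $\langle ss'\rangle>mm'$, and $I(J)>0$. Changing the signs of $s'$ and $h'$ shows that $I$ is odd. All terms of (8) are therefore nonnegative, and those with $k=l$ are bounded below. This proves the bounds on $\Lambda$.

### C. Summing the Edges

Let $T_i(v)=T(\ell_i+\beta_*n_i(Z)-\beta_*v)$. Then

$$p_i=T_i(0),\qquad q_i^{\{i,j\}}=T_i\big(Z_j-q_j^{\{i,j\}}\big),\qquad q_i=T_i(n_i(x))+O(w_i\rho).$$

The bounds on the first two derivatives of $T_i$ give

$$\Big|q_i-p_i-\sum_{j\sim i}\big(q_i^{\{i,j\}}-p_i\big)\Big|\le Cw_i\Big(\rho+\sum_{\substack{j,k\sim i\\j\ne k}}\omega_j\omega_k+\sum_{j\sim i}\big|q_j-q_j^{\{i,j\}}\big|\Big).$$

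We also have the identity $U(Z)-U(q)=\sum_i\Phi_i+\sum_i(p_i-q_i)\cdot n_i(Z)-U(x)$. Comparing it with (16), we obtain

$$U(Z)-U(q)=\sum_i\Phi_i+\sum_{a=\{i,j\}}(\Phi_a-\Phi_i-\Phi_j)+O(N\varepsilon\rho+N\varepsilon^3+H),\tag{18}$$

where $H=\sum_i\sum_{j\sim i}\omega_i|q_j-q_j^{\{i,j\}}|$.

To bound $H$, let $\Omega_a$ be the sum of the $\omega_k$ over the sites surrounding $a=\{i,j\}$. If $\Omega_a\le\sqrt\varepsilon$, the pair $(q_i,q_j)$ maximizes a function that is uniformly within $C\sqrt\varepsilon$ of the two-site objective defining $q^a$. Let $\chi_a$ be the diameter of the set of $2C\sqrt\varepsilon$-approximate maximizers of that objective. Since $|q_j-q_j^a|\le Cw_j(\rho+\Omega_a+|q_i-q_i^a|)$, in all cases

$$|q_j-q_j^a|\le Cw_j\big(\sqrt\varepsilon+\chi_a+\Omega_a/\sqrt\varepsilon\big).$$

The first and third terms contribute $O(N\varepsilon^{5/2})$ to $H$. For the second,

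$$\mathbb E_a[\omega_iw_j\chi_a]\le C\varepsilon^2\iint\chi_a\,d\nu\,d\nu=o(\varepsilon^2),$$

because $\chi_a\to0$ almost everywhere in the windows. Thus $H=o(N\varepsilon^2)$.

Apply the averaging principle to (18), with $\mathbb E_i\Phi_i=0$ and (17). This yields

$$N^{-1}(\ln W)'(\hat\beta)=\phi'(\beta_*)-\varepsilon^2(\Lambda(Z)+o(1))+O(\varepsilon\rho).\tag{19}$$

By (15), $\rho\le C\varepsilon^2+C\varepsilon\rho$. So $\rho=O(\varepsilon^2)$, and the last term of (19) can be dropped.

The increasing functions $N^{-1}(\ln W)'$ converge to $\phi'$ on the dense set where $\phi'$ exists. Choose $\beta_*-\eta$ in this set, with $\eta>0$ so small that $\phi'(\beta_*-\eta)>\phi'(\beta_*)-\varepsilon^2\inf\Lambda/2$. Then (19) proves i). For ii), use the convergence on a finite grid of mesh $o(\varepsilon^2)$ near $\beta_*$, and invert (19) using $\phi''(\beta_*)\ge c$.

### D. Estimated Noise Parameters

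Let $\zeta=\sigma^{-2}\max_k(|\hat\mu_k-\mu_k|+|\hat\sigma_k^2/\sigma^2-1|)\le1$. The sites with $|Y_i|>\max_k|\mu_k|+2\delta$, together with the sites near them, contribute $O(N\varepsilon^3)$ to every sum considered, even with weights $Y_i^2$. At the other sites, the fitted log-likelihoods are $\ell_i+O(\zeta)$. The bound $|\hat\beta-\beta_*|=O(\varepsilon)$ therefore persists, and

$$\sum_i|q_i-p_i|\le CN(\varepsilon^2+\varepsilon\zeta).$$

By the averaging principle, $\sum_i(Z_i-p_i)Y_i^r$ is negligible for $r=0,1,2$, and each class occupies at least $cN$ sites. The M-step returns the $q$-weighted class means and variances. These are thus within $C(\varepsilon^2+\varepsilon\zeta)$ of the true values.

At a fixed point, it follows that $\zeta\le C\sigma^{-4}(\varepsilon^2+\varepsilon\zeta)$, so $\zeta=O(\sigma^{-4}\varepsilon^2)$. Part C now applies with $\rho$ replaced by $|\hat\beta-\beta_*|+\zeta$. This only adds $o(\varepsilon^2)$ to (19).

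For existence, maximize $F$ over all variables subject to $\zeta\le1$. By the preceding estimate, the unconstrained M-step lands in the interior of this region. The constrained maximizer is therefore a fixed point. ∎

### E. Proof of Theorem 3

Code the labels as spins $s_i=\pm1$. Let $m_i$ be the mean spin under $q_i$, and put $S_i=\sum_{j\sim i}m_j$. Then

$$2\Psi(\beta,q)=\sum_i\big[m_iS_i-S_i\tanh(\beta S_i/2)\big].$$

By the averaging principle, $\Psi(\beta_*,Z)$ is negligible and $\partial_\beta\Psi(\beta,Z)\le-cN$ on $\mathcal B$. Also, $\Psi(\beta,q)=\Psi(\beta,Z)+O(N\varepsilon)$. Hence $|\hat\beta-\beta_*|=O(\varepsilon)$ on $\mathcal M$, and $\sum_i|q_i-p_i|=O(N\varepsilon^2)$. Since $|\partial_\beta\Psi|\le CN$, it remains to show that $\Psi(\beta_*,q)\ge cN\varepsilon$.

Let $Z^k$ be $Z$ with $Z_k$ replaced by $p_k$. Mixed differences of $\Psi$ in two distinct sites $k,l$ are $O(\omega_k\omega_l)$, and they vanish beyond distance 2. So

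$$\Psi(\beta_*,q)=\sum_k\big[\Psi(\beta_*,Z^k)-\Psi(\beta_*,Z)\big]+O(N\varepsilon^2).$$

Apply $\mathbb E_k$ to the $k$th term. The part $\sum_im_iS_i$ is affine in $m_k$ and contributes zero.

Put $J=\beta_*/2$ and $\gamma(S)=S\tanh(JS)$. For $i\sim k$, let $r_{ik}\in\{\pm1,\pm3\}$ be the sum of the three spins adjacent to $i$ other than $s_k$. The site $i$ contributes half the expectation of

$$P(m)=\tfrac{1+m}2\gamma(r_{ik}+1)+\tfrac{1-m}2\gamma(r_{ik}-1)-\gamma(r_{ik}+m).$$

Here $m=\tanh(h+JS_k)$, with $S_k$ now computed from the true spins. By (14), the density of $h$ divided by $\varepsilon$ increases to $\cosh(h+JS_k)/\cosh(JS_k)$. Since $P(\pm1)=0$, two integrations by parts give

$$\int P(\tanh h)\cosh h\,dh=\int_{-1}^1\frac{P(m)\,dm}{(1-m^2)^{3/2}}=\int_{-1}^1\gamma''(r_{ik}+m)\sqrt{1-m^2}\,dm.$$

We have $\gamma''(S)=2J\psi(JS)$, where $\psi(u)=(1-\tanh^2u)(1-u\tanh u)$. Let $L_r$ be the mean of $\psi(J(r+m))$ under the semicircle law on $[-1,1]$, which has variance $1/4$. Then

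$$\Psi(\beta_*,q)=\frac{\pi J\varepsilon}2\sum_k\sum_{i\sim k}\frac{L_{|r_{ik}|}}{\cosh(JS_k)}+o(N\varepsilon).\tag{20}$$

We now bound $L_1$ and $L_3$, using $J\le\beta_c/2<0.441$. On $[0,1]$ we have $\psi(u)\ge(1-u^2)^2\ge1-2u^2$. So $L_1\ge1-\frac52J^2>0.51$.

If $J\le0.29$, then $L_3>0$, because $\psi>0$ on $[0,1.16]$. Otherwise $[2J,4J]\subset[0.58,1.77]$. With $\tau=\tanh u$,

$$\psi'=(1-\tau^2)[u(3\tau^2-1)-3\tau],\qquad\psi''=4(1-\tau^2)[1-(2-3\tau^2)(1-u\tau)].$$

On this interval, the product $(2-3\tau^2)(1-u\tau)$ is at most $0.83$ when both factors are positive, and at most $0.77$ when both are negative. Hence $\psi$ is convex there. It is also decreasing on $[0,1.5]$, since $3\tau^2-1\le2\tau$. By Jensen's inequality,

$$L_3\ge\psi(3J)\ge\psi(3\beta_c/2)>-0.04.$$

Finally, the three sites defining $r_{ik}$ are pairwise nonadjacent, and none is adjacent to $k$. Given the other labels, their spins are independent, and each takes either value with probability at least $p=(1+e^{4\beta_*})^{-1}$. Since $\cosh4\beta_c=17$, they fail to agree with probability at least

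$$3p(1-p)=\frac3{2+2\cosh4\beta_*}\ge\frac1{12}.$$

The conditional mean of $L_{|r_{ik}|}$ is therefore at least $(0.51-11\times0.04)/12>0$. The averaging principle applied to (20) completes the proof. ∎

## Appendix IV. Proofs of Theorem 4 and Proposition 1

### A. Estimates Uniform in the Dimension

In Parts A–C, constants depend only on $K$ and $b$. Fix $\beta\in\mathcal B$, let $q$ be the solution of (2), and put $t_i=T(\ell_i)$. The labels are marginally uniform, so $t_i=\mathbb E[Z_i|Y_i]$. Consequently,

$$\mathbb Et_i=\mathbf 1/K,\qquad\operatorname{Cov}(t_i,Z_i)=Q/K,\qquad\mathbb E\Gamma(t_i)=R/K.\tag{21}$$

Two distinct sites have at most two common neighbors, so $A^2\le\Delta I+2\cdot\mathbf 1\mathbf 1^\top$ entrywise. It follows that $(A^r)_{ij}\le3\Delta^{r-2}$ for $i\ne j$ and $r\ge2$. Summing the series for $G^3$ gives

$$(G^3)_{ij}\le C\bar\beta A_{ij}+C\bar\beta^2\qquad(i\ne j).\tag{22}$$

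By (9), changing $Y_k$ changes $q_i$ by at most $2G_{ik}$. Consider a bounded function of $(Z_i,Y_i,q_i)$ that is Lipschitz in $q_i$, and another such function at $j$. By (10), their covariance is $O((G^3)_{ij})$. These bounds also hold when an edge is deleted, with the adjacency matrix modified accordingly.

Let $\xi_i=n_i(q)-\mathbb En_i(q)$. Since $\sum_k(AG)_{ik}^2\le C\Delta$, (11) gives $\mathbb E|\xi_i|^r\le C\Delta^{r/2}$ for $r\le3$.

By translation invariance, $m=\mathbb Eq_i-\mathbf 1/K$ does not depend on $i$, and $q_i=T(\ell_i+\beta\Delta m+\beta\xi_i)$. Expand this in $\beta\xi_i$ and take expectations. The linear term is $\beta$ times a sum of $\Delta$ covariances, each $O(\bar\beta)$ by (22). The remainder is $O(\beta^2\Delta)$. Thus $|m|\le(b/2)|m|+C\bar\beta$. Writing $n_i^\circ=n_i(q)-\Delta\mathbf 1/K$, we conclude that

$$|m|\le C\bar\beta,\qquad\mathbb E|n_i^\circ|^r\le C\Delta^{r/2}\ \ (r\le3),\qquad\mathbb E|q_i-t_i|\le C\sqrt{\bar\beta}.\tag{23}$$

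### B. Deleting an Edge

Delete the edge $\{i,j\}$ from both the prior and (2). Let $\mathbb E^0$ and $q^0$ be the resulting expectation and solution. The original law has density proportional to $e^{\beta_*Z_i\cdot Z_j}$ with respect to the new one. So, for bounded $f$,

$$\mathbb Ef=\mathbb E^0f+\beta_*\operatorname{Cov}^0(f,Z_i\cdot Z_j)+O(\bar\beta^2).\tag{24}$$

By (9), $|q_k-q_k^0|\le\beta(G_{ki}+G_{kj})$, and hence $\sum_k|q_k-q_k^0|\le C\bar\beta$. Substituting this in (2) gives

$$q_i=q_i^0+\beta\Gamma(q_i^0)q_j^0+O(\bar\beta^2),$$

and likewise at $j$. Therefore

$$\begin{aligned}\mathbb E\,q_i\cdot q_j={}&\mathbb E^0q_i^0\cdot q_j^0+\beta_*\operatorname{Cov}^0(q_i^0\cdot q_j^0,Z_i\cdot Z_j)\\&+\beta\,\mathbb E^0\big[q_j^0\cdot\Gamma(q_i^0)q_j^0+q_i^0\cdot\Gamma(q_j^0)q_i^0\big]+O(\bar\beta^2).\end{aligned}$$

The first term is $1/K+O(\bar\beta^2)$. Indeed, the covariance is $O(\bar\beta^2)$ by (22), and each mean differs from $\mathbf 1/K$ by a vector of size $O(\bar\beta)$ whose coordinates sum to zero.

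In the other terms, (23) allows us to replace $q_i^0,q_j^0$ by $t_i,t_j$ at a cost $O(\bar\beta^{3/2})$. Under $\mathbb E^0$, the law of $(Z_i,Z_j)$ is within $O(\bar\beta^2)$ of the uniform law, by (22). Using (21), we obtain

$$\mathbb E\,q_i\cdot q_j=\frac1K+\frac{\beta_*\operatorname{tr}Q^2+2\beta\operatorname{tr}QR}{K^2}+O(\bar\beta^{3/2}).\tag{25}$$

### C. The Two M-Steps

For fixed $d$, both $U(q)/N$ and $\Psi(\beta,q)/N$ have variance tending to zero, by (10). By (9), they are Lipschitz in $\beta$, uniformly in $n$ and $Y$. They may therefore be replaced by their means, uniformly on $\mathcal B$.

By (24) applied at the parameter $\beta$, the prior probability of agreement on an edge is $1/K+\beta(K-1)/K^2+O(\bar\beta^2)$. Moreover, $K-1=\operatorname{tr}Q^2+2\operatorname{tr}QR+\operatorname{tr}R^2$. Thus (25) gives

$$\frac{U(q)-(\ln W)'(\beta)}{N\Delta/2}=\frac{\operatorname{tr}Q^2+\operatorname{tr}R^2}{K^2}\,(\kappa\beta_*-\beta)+O(\bar\beta^{3/2}).$$

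At a point of $\mathcal L$, the left side is zero if $\hat\beta$ is interior, nonpositive if $\hat\beta=0$, and nonnegative if $\hat\beta=\bar\beta$. Since $\operatorname{tr}Q^2+\operatorname{tr}R^2\ge(K-1)/2$ and $\kappa\beta_*\in\mathcal B$, this proves i).

For ii), Taylor's formula gives

$$T(\beta n_i(q))\cdot n_i(q)=\Delta/K+\beta\,n_i^\circ\cdot n_i^\circ/K+O(\beta^2|n_i^\circ|^3).$$

Distinct neighbors of $i$ are nonadjacent. So (22) and (23) yield

$$\mathbb E\,n_i^\circ\cdot n_i^\circ=\Delta\operatorname{tr}Q/K+O\big(\Delta\sqrt{\bar\beta}+\Delta^2\bar\beta^2\big).$$

Combining these with (25) and $\operatorname{tr}Q=\operatorname{tr}Q^2+\operatorname{tr}QR$, we get

$$\frac{\mathbb E\Psi(\beta,q)}{N\Delta}=\frac{\beta_*\operatorname{tr}Q^2-\beta(\operatorname{tr}Q^2-\operatorname{tr}QR)}{K^2}+O(\bar\beta^{3/2}).$$

Since $\Psi$ vanishes at interior points of $\mathcal M$, ii) follows. ∎

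### D. Proof of Proposition 1

Put $h_i=Y_i/\sigma^2$, and let $m_i$ be the mean spin under $q_i$. Up to a term free of $(q,\beta)$,

$$F=\sum_ih_im_i-\mathrm{KL}(q\,\|\,p_Z(\cdot;\beta)).$$

The following bounds hold up to errors that are $o(N)$ in probability. Concentrating every $q_i$ on the dominant class and letting $\beta\to\infty$ gives a value of at least $0.6N\sigma^{-2}$.

For $\beta\Delta\le1/5$, the inequalities of Pinsker and Jensen give $\mathrm{KL}\ge(\frac12-\frac{\beta\Delta}4)\sum_im_i^2$. Hence $F\le\sum_ih_i^2/1.8=N(\sigma^{-2}+\sigma^{-4})/1.8$, which is smaller when $\sigma$ is large.

For $1/(5\Delta)\le\beta\le B$, choose $cN$ edges at mutual distance at least 2. Given the other labels, they are independent under both $q$ and $p_Z$. Their conditional laws under $p_Z$ have odds ratio $e^{2\beta}$, and so lie in a compact set of nonproduct laws. The chain rule gives $\mathrm{KL}\ge c'N$, with $c'>0$ independent of $\sigma$. Since $\sum_i|h_i|\le2N/\sigma$ for $\sigma\ge1$, we have $F<0$ on this range when $\sigma$ is large. ∎

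## References

[1] F. Forbes and G. Fort, "Combining Monte Carlo and mean-field-like methods for inference in hidden Markov random fields," *IEEE Trans. Image Process.*, vol. 16, no. 3, pp. 824–837, 2007.

[2] J. Zhang, "The mean field theory in EM procedures for Markov random fields," *IEEE Trans. Signal Process.*, vol. 40, no. 10, pp. 2570–2583, 1992.

[3] G. Celeux, F. Forbes, and N. Peyrard, "EM procedures using mean field-like approximations for Markov model-based image segmentation," *Pattern Recognit.*, vol. 36, pp. 131–144, 2003.

[4] F. Comets and B. Gidas, "Parameter estimation for Gibbs distributions from partially observed data," *Ann. Appl. Probab.*, vol. 2, pp. 142–166, 1992.

[5] P. Hall, K. Humphreys, and D. M. Titterington, "On the adequacy of variational lower bound functions for likelihood-based inference in Markovian models with missing values," *J. Roy. Statist. Soc. B*, vol. 64, pp. 549–564, 2002.

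[6] B. Wang and D. M. Titterington, "Lack of consistency of mean field and variational Bayes approximations for state space models," *Neural Process. Lett.*, vol. 20, pp. 151–170, 2004.

[7] R. E. Turner and M. Sahani, "Two problems with variational expectation maximisation for time series models," in *Bayesian Time Series Models*. Cambridge, U.K.: Cambridge Univ. Press, 2011.

[8] T. Westling and T. H. McCormick, "Beyond prediction: A framework for inference with variational approximations in mixture models," arXiv:1510.08151.

[9] B. Ghorbani, H. Javadi, and A. Montanari, "An instability in variational inference for topic models," arXiv:1802.00568.

[10] C. Zhong, S. Mukherjee, and B. Sen, "Variational inference for latent variable models in high dimensions," arXiv:2506.01893.

[11] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Rel. Fields*, vol. 168, pp. 557–600, 2017.

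[12] V. Jain, F. Koehler, and E. Mossel, "The mean-field approximation: Information inequalities, algorithms, and complexity," arXiv:1802.06126.

[13] T. Plefka, "Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model," *J. Phys. A*, vol. 15, pp. 1971–1978, 1982.

[14] S. Plummer, "Functional bias and tangent-space geometry in variational inference," arXiv:2603.08925.

[15] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Rel. Fields*, vol. 138, pp. 305–321, 2007.

[16] H. Föllmer, "A covariance estimate for Gibbs measures," *J. Funct. Anal.*, vol. 46, pp. 387–395, 1982.

[17] C. Külske, "Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures," *Commun. Math. Phys.*, vol. 239, pp. 29–51, 2003.

[18] L. Onsager, "Crystal statistics. I. A two-dimensional model with an order-disorder transition," *Phys. Rev.*, vol. 65, pp. 117–149, 1944.
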